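# The Critical Extrapolation Weight of a Primal-Dual Algorithm with Convex Combination for Saddle Point Problems with Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm PDAce of Li, Liu and Chang updates its multiplier with a three-point extrapolation of the coupling mapping. Its convergence theorem requires a stepsize that depends on the initial point. The three-point formulas that are exact for affine mappings form a family with one weight $\kappa$, and PDAce has $\kappa=\alpha(1-\alpha)$, where $\alpha$ is the convex combination parameter. We determine the weights for which one pair of constant stepsizes works from every initial point. For quadratic couplings on bounded domains under Slater's condition, they are exactly
$$\kappa\ge\kappa_*:=1-(1-\alpha)^2/4 .$$
For each smaller weight, including that of PDAce, the method has divergent trajectories at all stepsizes on a planar problem with one constraint. Above $\kappa_*$, we prove pointwise convergence and an $\mathcal O(1/N)$ ergodic rate without Slater's condition, under explicit stepsize conditions that involve the curvature $L_*$ of the coupling at only one optimal multiplier. Near $\kappa_*$, every primal stepsize below $2/((1-\alpha)L_*)$ is admissible when the smooth term is included in the coupling, and this bound is optimal. For general convex couplings no three-point weight suffices, whereas a tangent version of the formula has the exact threshold $1$.

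**MSC Code:** 49M29, 65K10, 90C25, 90C47

## 1. Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+h(x)+\langle g(x),y\rangle-H^*(y).\tag{1}
$$
Here $f$ and $H^*$ are closed convex functions, $h$ is smooth and convex, and $\Phi(x,y):=\langle g(x),y\rangle$ is convex in $x$. The model example is a convex quadratically constrained quadratic program (QCQP), in which $H^*$ is the indicator of $\mathbb R^m_+$.

The curvature of $\Phi(\cdot,y)$ grows with $y$. A large multiplier can therefore destabilize an explicit primal step, and the resulting constraint violation can enlarge the multiplier further. We show that the weight of the dual extrapolation decides whether this feedback can persist.

### 1.1. Notation

We write $X=\operatorname{dom}f$ and $Y=\operatorname{dom}H^*$. The symbols $J_g$, $\iota_C$ and $\operatorname{Prox}$ denote the Jacobian, the indicator function and the proximal mapping. For $A\succeq0$, put $\|u\|_A^2=\langle u,Au\rangle$. The Taylor remainder of $g$ is
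$$D(x,z):=g(x)-g(z)-J_g(z)(x-z).$$
We call $g$ *quadratic* if its components are polynomials of degree at most two. Then $D(x,z)=q(x-z)$, where $q$ is the homogeneous quadratic part of $g$. Throughout,
$$\alpha\in\big[\tfrac{\sqrt5-1}{2},1\big),\qquad\lambda:=1-\alpha,\qquad\kappa_*:=1-\lambda^2/4 .$$

### 1.2. Related algorithms

Chang and Yang [3] brought the convex combination step of Malitsky [2] to bilinear saddle point problems. For (1), Li, Liu and Chang [1] proposed PDAce:
$$
\left\{\begin{aligned}
x^{k+1}&=\operatorname{Prox}_{\tau f}\big(\bar x^k-\tau(\nabla h(x^k)+J_g(\bar x^k)^\top y^k)\big),\\
\bar x^{k+1}&=\alpha\bar x^k+\lambda x^{k+1},\\
v^{k+1}&=g(\bar x^{k+1})-\alpha\big(g(\bar x^k)-g(x^{k+1})\big),\\
y^{k+1}&=\operatorname{Prox}_{\sigma H^*}(y^k+\sigma v^{k+1}).
\end{aligned}\right.\tag{2}
$$
They prove pointwise convergence and an $\mathcal O(1/N)$ ergodic rate. Their stepsize condition implies
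$$\alpha\tau\ell\,\big(\|y^*\|+\|y^0-y^*\|\big)<1,\tag{3}$$
where $\ell$ is a local Lipschitz constant of $J_g$. The constant parameters of Zhu, Liu and Tran-Dinh [4] also depend on the initial distance to a saddle point. Linesearch [5–7] and adaptive stepsizes [8] avoid this dependence by changing the stepsizes during the run. Yu and Neely [9] obtain an $\mathcal O(1/N)$ rate using virtual queues with a prescribed initialization.

The closest positive result that we know is the constraint extrapolation method ConEx of Boob, Deng and Lan [10]. It feeds linearized constraints to the dual update and needs no bound on the dual iterates. On a compact primal set, it has an $\mathcal O(1/N)$ ergodic rate when its parameters are set from a bound on $\|y^*\|+1$ and the smoothness constants of the constraints. Last-iterate guarantees for a related method appear in [11]. The idea of giving the multiplier a lower model of $g$, which we use below, comes from [10].

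### 1.3. Motivations and Contributions

Define the normalized Jensen gap and the Taylor remainder of a step by
$$
\Gamma_k:=\frac{\alpha g(\bar x^k)+\lambda g(x^{k+1})-g(\bar x^{k+1})}{\alpha\lambda},\qquad R_k:=D(x^{k+1},\bar x^k).
$$
A combination $c_1g(\bar x^k)+c_2g(\bar x^{k+1})+c_3g(x^{k+1})$ reproduces $g(x^{k+1})$ for all affine $g$ exactly when $c_1+c_2+c_3=1$ and $\lambda c_2+c_3=1$. These combinations are $g(x^{k+1})-\kappa\Gamma_k$ with $\kappa\in\mathbb R$, and (2) uses $\kappa=\alpha\lambda$.

The weight has no effect on bilinear problems. Since $\Gamma_k$ is of second order in the step, it has no effect on the linearization at a solution either. This suggests a global question.

> For which weights does one pair of constant stepsizes give convergence from every initial point?

We study the *three-point rule* $v^{k+1}=g(x^{k+1})-\kappa\Gamma_k$ and the *tangent rule* $v^{k+1}=g(x^{k+1})-\kappa R_k$. They coincide for quadratic $g$. Our contributions are the following.

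**(i)** We answer the question for problems with bounded $X$ that satisfy Slater's condition (Corollary 1).

| Couplings | Rule | Weights that work for every problem in the class |
|---|---|---|
| quadratic | either | exactly $\kappa\ge\kappa_*$ |
| smooth convex | tangent | exactly $\kappa\ge1$ |
| smooth convex | three-point | none |

PDAce has $\kappa<0.24$, while $\kappa_*>0.96$. Thus no sharper analysis of (2) can remove the dependence on the initial point. For QCQP, changing the weight removes it with no additional evaluation of $g$.

**(ii)** Strictly above the thresholds, we give explicit stepsizes that require neither Slater's condition nor a bounded domain, only a bounded Jacobian (Theorem 1). Compared with the ergodic guarantee of [10], the whole primal-dual sequence converges without strong convexity. Moreover, the curvature of $g$ enters only through $\Phi(\cdot,y^*)$, so the curvature of inactive constraints imposes no restriction.

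**(iii)** For quadratic $g$, $h=0$, and $\kappa$ equal to or slightly above $\kappa_*$, every $\tau<2/(\lambda L_*)$ is admissible with a suitable $\sigma$. This bound is optimal for all weights and dual stepsizes (Theorem 4). It exceeds the bound in (3) by a factor of at least $2\alpha/\lambda>3$, even when $y^0=y^*$.

The analyses in [1–3] test the proximal inequality at the next iterate. To reach the threshold we test it $p$ iterations ahead, with weight $1/p$. Inequalities of this kind are known in control theory as Zames–Falb multipliers [12].

### 1.4. Organization

Section 2 contains the assumptions and elementary facts. Section 3 proves the convergence results, and Section 4 gives the matching counterexamples. Section 5 discusses limitations. One estimate is proved in Appendix A.

## 2. Preliminaries

### 2.1. Fundamental assumptions

The first two assumptions are those of [1].

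**Assumption 1.** Problem (1) has a saddle point. We fix one and call it $(x^*,y^*)$.

**Assumption 2.** The functions $f$ and $H^*$ are proper, closed and convex. The function $h:\mathbb R^n\to\mathbb R$ is convex with $L_h$-Lipschitz gradient. The Jacobian $J_g$ exists and is Lipschitz on bounded sets, and $\Phi(\cdot,y)$ is convex for each $y\in Y$.

**Assumption 3.** We have $M:=\sup_{x\in X}\|J_g(x)\|<\infty$, and $\nabla_x\Phi(\cdot,y^*)$ is $L_*$-Lipschitz on $X$. For quadratic $g$ we put $A:=\nabla^2_{xx}\Phi(\cdot,y^*)$ and take $L_*=\|A\|$.

Assumptions 1–3 are in force throughout. Assumption 3 is automatic if $X$ is bounded. Our convergence results need the next assumption only at the critical weight.

**Assumption 4.** The set $X$ is bounded, and some $\tilde x\in X$ satisfies $\mathcal L(\tilde x,y)\to-\infty$ as $\|y\|\to\infty$.

For $H^*=\iota_{\mathbb R^m_+}$, the second requirement is Slater's condition $g(\tilde x)<0$.

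### 2.2. Some fundamental lemmas

**Lemma 1.** Let $x,z\in X$ and $d=x-z$. Let $C$ be either $D(x,z)$ or $[\alpha g(z)+\lambda g(x)-g(z+\lambda d)]/(\alpha\lambda)$. Then
$$
\langle y,C\rangle\ge0\quad(y\in Y),\qquad \|C\|\le2M\|d\|,\qquad \langle y^*,C\rangle\le\tfrac{L_*}2\|d\|^2 .
$$
If $J_g$ is $\ell$-Lipschitz on $[z,x]$, then $\|C\|\le\frac\ell2\|d\|^2$. If $g$ is quadratic, then $C=q(d)$ and, for $u\in X$,
$$\|q(x-z)\|\le M\|d\|,\qquad\|q(x-u)-q(z-u)\|\le2M\|d\|.\tag{4}$$

*Proof.* The first four bounds are the standard consequences of convexity, Lipschitz continuity and smoothness along $[z,x]$. For quadratic $g$, expansion gives $C=q(d)$. The bounds (4) follow from
$$q(d)=\tfrac12(J_g(x)-J_g(z))d,\qquad q(x-u)-q(z-u)=g(x)-g(z)-J_g(u)d.\qquad\square$$

We also use the characterization of $z=\operatorname{Prox}_{t\phi}(u)$ by the inequalities
$$\phi(z)-\phi(x)\le t^{-1}\langle z-u,x-z\rangle\quad\text{for all }x.\tag{5}$$

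### 2.3. Optimality conditions and the merit function

A pair $(x,y)$ is a saddle point if and only if
$$
x=\operatorname{Prox}_{\tau f}\big(x-\tau(\nabla h(x)+J_g(x)^\top y)\big),\qquad y=\operatorname{Prox}_{\sigma H^*}(y+\sigma g(x)).\tag{6}
$$
As in [1], we measure rates by
$$G_{\mathcal S}(x',y'):=\sup_{(x,y)\in\mathcal S}\{\mathcal L(x',y)-\mathcal L(x,y')\},$$
where $\mathcal S\subset X\times Y$ is bounded and contains a saddle point.

## 3. The weighted algorithm and convergence analysis

### 3.1. Algorithm framework

> **Algorithm 1 (PDAce with weight $\kappa$).**
>
> **Initialization.** Choose $\kappa\in\mathbb R$, $\tau,\sigma>0$, $x^0,\bar x^0\in X$ and $y^0\in Y$.
>
> **For** $k=0,1,2,\dots$
>
> Step 1. Compute $x^{k+1}$ and $\bar x^{k+1}$ as in (2).
>
> Step 2. Set $C_k=\kappa\Gamma_k$ (three-point rule) or $C_k=\kappa R_k$ (tangent rule), and compute
> $$v^{k+1}=g(x^{k+1})-C_k,\qquad y^{k+1}=\operatorname{Prox}_{\sigma H^*}(y^k+\sigma v^{k+1}).$$

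We allow $x^0\ne\bar x^0$ so that every tail of a trajectory is again a trajectory. Two settings are treated together, each with its own critical weight $\kappa_c$.

- **(Q)** The mapping $g$ is quadratic, either rule is used, and $\kappa_c:=\kappa_*$.
- **(T)** The tangent rule is used, and $\kappa_c:=1$.

In both settings $C_k=\kappa R_k$. We assume $\kappa\ge\kappa_c$ in this section. The primal stepsize will satisfy one of two conditions, each of which defines a margin $\gamma>0$ and a minimal lag $p_0$.

- **(S1)** We have $\gamma:=\frac3{10}-\tau\big(3L_h+\frac\kappa2L_*\big)>0$. In this case $p_0:=2$.
- **(S2)** Setting (Q) holds, $h=0$, $\rho:=1-\frac{\lambda\tau L_*}2>0$, and $\kappa\le\kappa_*+\frac{\lambda\rho}{20}$. In this case $\gamma:=\frac\rho5$ and $p_0:=\frac{20}{\lambda\rho}$.

**Remark 1.** Condition (S2) covers QCQPs on bounded sets with quadratic $h$. Replace $g$ by $(h,g)$ and fix the additional multiplier at $1$. Then $L_*$ is the norm of the Hessian of $h+\Phi(\cdot,y^*)$, and $M$ refers to the enlarged mapping. The resulting method evaluates $\nabla h$ at $\bar x^k$, a modification suggested in the conclusion of [1].

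### 3.2. Basic properties and related lemmas

Put
$$
d^k=x^{k+1}-\bar x^k,\quad w^k=y^{k+1}-y^k,\quad e^k=\bar x^k-x^*,\quad\eta^k=y^k-y^*,\quad\varepsilon_k=\tfrac{L_h}2\|x^{k+1}-x^k\|^2 .
$$
Then $\bar x^{k+1}-\bar x^k=\lambda d^k$ and $x^{k+1}-\bar x^{k+1}=\alpha d^k$. Expanding squares gives
$$
\begin{aligned}
\langle d^k,x-x^{k+1}\rangle&=\tfrac1{2\lambda}\big(\|\bar x^k-x\|^2-\|\bar x^{k+1}-x\|^2\big)-\tfrac{1+\alpha}2\|d^k\|^2,\\
\langle w^k,y-y^{k+1}\rangle&=\tfrac12\big(\|y^k-y\|^2-\|y^{k+1}-y\|^2-\|w^k\|^2\big).
\end{aligned}\tag{7}
$$

**Lemma 2.** For all $(x,y)\in X\times Y$,
$$
\mathcal L(x^{k+1},y^k)-\mathcal L(x,y^k)\le\tfrac1\tau\langle d^k,x-x^{k+1}\rangle+\langle y^k,R_k-D(x,\bar x^k)\rangle+\varepsilon_k,\tag{8}
$$
$$
\mathcal L(x^{k+1},y)-\mathcal L(x^{k+1},y^{k+1})\le\langle\tfrac1\sigma w^k+C_k,\,y-y^{k+1}\rangle,\tag{9}
$$
$$
\begin{aligned}
\mathcal L(x^{k+1},y)-\mathcal L(x,y^{k+1})\le{}&\tfrac1\tau\langle d^k,x-x^{k+1}\rangle+\tfrac1\sigma\langle w^k,y-y^{k+1}\rangle+\langle w^k,v^{k+1}-g(x)\rangle\\
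&+\langle y,C_k\rangle+\langle y^k,R_k-C_k-D(x,\bar x^k)\rangle+\varepsilon_k .
\end{aligned}\tag{10}
$$

*Proof.* For (8), apply (5) to the primal update and use
$$\langle\nabla h(x^k),x-x^{k+1}\rangle\le h(x)-h(x^{k+1})+\varepsilon_k,$$
$$J_g(\bar x^k)(x-x^{k+1})=g(x)-g(x^{k+1})+R_k-D(x,\bar x^k).$$
Inequality (9) is (5) for the dual update. The left side of (10) is the sum of the left sides of (8) and (9) and of $\langle w^k,g(x^{k+1})-g(x)\rangle$. $\square$

The term $-\langle y^k,D(x,\bar x^k)\rangle$ is nonpositive and is usually discarded. For quadratic $g$ it absorbs the fraction $\lambda^2/4$ of $\langle y^k,R_k\rangle$, which accounts for the value of $\kappa_*$.

**Lemma 3.** Let $x\in X$. Put $\Psi_k(x)=\frac12\langle y^k,q(\bar x^k-x)\rangle$ in setting (Q), and $\Psi_k(x)=0$ in setting (T). Then
$$
\langle y^k,(1-\kappa_c)R_k-D(x,\bar x^k)\rangle\le\Psi_{k+1}(x)-\Psi_k(x)+\tfrac M2\|w^k\|\|d^k\| .
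$$

*Proof.* In setting (T) the left side is nonpositive. In setting (Q), let
$$a=q(\bar x^k-x),\qquad b=q(\bar x^{k+1}-x),\qquad c=q(\lambda d^k)=4(1-\kappa_*)R_k .$$
The quadratic form $\langle y^k+y^{k+1},q(\cdot)\rangle$ is positive semidefinite, so $\langle y^k+y^{k+1},c\rangle\le2\langle y^k+y^{k+1},a+b\rangle$. Therefore
$$
\begin{aligned}
\tfrac14\langle y^k,c\rangle&\le\tfrac14\langle y^k+y^{k+1},a+b\rangle-\tfrac18\langle w^k,c\rangle\\
&=\Psi_k(x)+\Psi_{k+1}(x)-\tfrac14\langle w^k,b-a\rangle-\tfrac18\langle w^k,c\rangle .
\end{aligned}
$$
Subtract $\langle y^k,a\rangle=2\Psi_k(x)$. By (4), the last two terms sum to at most $\frac58\lambda M\|w^k\|\|d^k\|$, and $\frac58\lambda\le\frac12$. $\square$

Now fix a horizon $N\ge1$ and an integer lag $p\ge2$. Sums without limits run over $k=0,\dots,N-1$. Put $u^j=x^j-x^*$ for $1\le j\le N$, and $u^j=0$ for all other $j$. Define
$$
S^2=\sum\|d^k\|^2,\qquad T=-\sum\langle d^k,u^{k+1}\rangle+\frac1p\sum\langle d^k,u^{k+1+p}-u^{k+1}\rangle .
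$$

**Lemma 4.** We have
$$T\le\tfrac1{2\lambda}\|e^0\|^2-\tfrac3{10}\big(S^2+\|e^N\|^2\big).$$
The same holds if the inner product is replaced throughout by any positive semidefinite symmetric bilinear form.

*Proof.* Let $\hat d^j=d^j$ for $j<N$, and $\hat d^j=0$ for $j\ge N$. For $0\le k<N$,
$$
u^{k+1+p}-u^{k+1}=\lambda\sum_{j=0}^{p-1}\hat d^{k+j}+(\hat d^{k+p}-d^k)-\mathbf 1_{\{k+p\ge N\}}e^N .
$$
Pair this identity with $d^k/p$ and sum. By the Cauchy–Schwarz inequality, the three terms contribute at most $\lambda S^2$, $0$ and $S\|e^N\|/\sqrt p$, respectively. Using (7) for the first sum in $T$, we obtain
$$
T\le\tfrac1{2\lambda}\big(\|e^0\|^2-\|e^N\|^2\big)-\tfrac{3\alpha-1}2S^2+\tfrac1{\sqrt2}S\|e^N\| .
$$
The last term is at most $S^2/8+\|e^N\|^2$. The claim follows because $\frac{3\alpha-1}2>0.425$ and $\frac1{2\lambda}>1.3$. No step uses definiteness of the inner product. $\square$

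For the main estimate, set
$$r^2=\|e^0\|^2+\|x^0-\bar x^0\|^2,\qquad\mathcal E_0=\frac{2r^2}{\lambda^2\tau}+\frac{\|\eta^0\|^2}\sigma,\qquad K=(p+2+2\kappa)M,$$
$$\mathcal A^2=r^2+S^2+\|e^N\|^2,\qquad\mathcal B^2=\|\eta^0\|^2+\sum\|w^k\|^2+\|\eta^N\|^2 .$$

**Lemma 5.** Suppose that (S1) or (S2) holds and $p\ge p_0$. Then
$$
\frac\gamma\tau\mathcal A^2+\frac1{2\sigma}\mathcal B^2\le\mathcal E_0+K\mathcal A\mathcal B+\Big(\kappa_c+\frac1p-\kappa\Big)\sum\langle y^k,R_k\rangle .\tag{11}
$$

*Proof.* Put
$$P_j=\mathcal L(x^*+u^j,y^*)-\mathcal L(x^*,y^*)\ge0,\qquad G^j=g(x^*+u^j)-g(x^*).$$
Both vanish outside $1\le j\le N$. Take $x=x^*+u^{k+1+p}$ in (8) and discard the term containing $D$. This gives
$$
P_{k+1}-P_{k+1+p}+\langle\eta^k,G^{k+1}-G^{k+1+p}\rangle\le\tfrac1\tau\langle d^k,u^{k+1+p}-u^{k+1}\rangle+\langle y^k,R_k\rangle+\varepsilon_k .
$$
Divide by $p$, add (10) at $(x^*,y^*)$, and sum over $k$. The left side of (10) is at least $P_{k+1}$, and $\sum(P_{k+1}-P_{k+1+p})=\sum_{j=1}^pP_j\ge0$. With (7), we obtain
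$$
\sum P_{k+1}+\frac{\mathcal B^2}{2\sigma}\le\frac{\|\eta^0\|^2}\sigma+\frac T\tau+\Xi+U+\sum\langle y^*-w^k,C_k\rangle+\frac32\sum\varepsilon_k,\tag{12}
$$
where
$$
\begin{aligned}
\Xi&=\sum\langle w^k,G^{k+1}\rangle-\frac1p\sum\langle\eta^k,G^{k+1}-G^{k+1+p}\rangle,\\
U&=\sum\big\langle y^k,(1+\tfrac1p)R_k-C_k-D(x^*,\bar x^k)\big\rangle .
\end{aligned}
$$

*Estimate of $\Xi$.* Set $w^{-1}=\eta^0$, so that $\eta^k=\sum_{i=-1}^{k-1}w^i$. Exchanging the sums and using $G^0=0$ gives
$$
\Xi=\frac1p\sum_{j=1}^p\ \sum_{i=-1}^{N-1}\langle w^i,G^{i+1}-G^{i+1+j}\rangle .
$$
The increments of $u$ vanish outside $0\le k\le N$, and
$$
(u^{k+1}-u^k)_{k=0}^N=(d^0,\dots,d^{N-1},-e^N)+(e^0,-\alpha d^0,\dots,-\alpha d^{N-1}).
$$
This sequence has $\ell^2$-norm at most $2\mathcal A$. Since $g$ is $M$-Lipschitz on $X$, the sequence $(G^{i+1}-G^{i+1+j})_i$ has $\ell^2$-norm at most $2jM\mathcal A$. Hence $\Xi\le(p+1)M\mathcal A\mathcal B$.

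*Estimate of $U$.* Put $\psi=\frac14\|e^N\|_A^2$ in setting (Q), and $\psi=0$ in setting (T). We have $\Psi_0(x^*)\ge0$, and (4) gives $\Psi_N(x^*)\le\psi+\frac M2\|\eta^N\|\|e^N\|$. Summing Lemma 3 and applying Cauchy–Schwarz yields
$$
U\le\big(\kappa_c+\tfrac1p-\kappa\big)\sum\langle y^k,R_k\rangle+\psi+\tfrac M2\mathcal A\mathcal B .
$$

*The remaining terms.* Lemma 1 gives $-\sum\langle w^k,C_k\rangle\le2\kappa M\mathcal A\mathcal B$. Since $x^{k+1}-x^k=d^k-(x^k-\bar x^k)$, we also have $\sum\varepsilon_k\le2L_h\mathcal A^2$. Thus (11) follows from (12) once we show that
$$
\Theta:=\frac T\tau+\sum\langle y^*,C_k\rangle+\psi+3L_h\mathcal A^2-\sum P_{k+1}\le\frac{2r^2}{\lambda^2\tau}-\frac\gamma\tau\mathcal A^2 .\tag{13}
$$
Under (S1), discard $-\sum P_{k+1}$. Since $\kappa\ge\frac12$, Lemma 1 gives $\sum\langle y^*,C_k\rangle+\psi\le\frac\kappa2L_*\mathcal A^2$. Lemma 4 then yields
$$\Theta\le\Big(\frac1{2\lambda}+\frac3{10}\Big)\frac{r^2}\tau-\frac\gamma\tau\mathcal A^2,$$
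which implies (13). The proof of (13) under (S2) is in Appendix A. $\square$

### 3.3. Global convergence and convergence rate

**Lemma 6.** Suppose that a trajectory is bounded and $\sum_{k\ge0}(\|d^k\|^2+\|w^k\|^2)<\infty$. Then $x^k\to\hat x$, $\bar x^k\to\hat x$ and $y^k\to\hat y$ for some saddle point $(\hat x,\hat y)$. Moreover, for each comparison set $\mathcal S$,
$$
G_{\mathcal S}\Big(\frac1N\sum_{k=1}^Nx^k,\ \frac1N\sum_{k=1}^Ny^k\Big)=\mathcal O(1/N).
$$

*Proof.* For $(x,y)\in X\times Y$, write
$$
\begin{aligned}
\mathcal L(x^{k+1},y)-\mathcal L(x,y^{k+1})={}&[\mathcal L(x^{k+1},y)-\mathcal L(x^{k+1},y^{k+1})]+[\mathcal L(x^{k+1},y^k)-\mathcal L(x^{k+2},y^k)]\\
&+[\mathcal L(x^{k+2},y^{k+1})-\mathcal L(x,y^{k+1})]+\langle w^k,g(x^{k+1})-g(x^{k+2})\rangle .
\end{aligned}
$$
Bound the three brackets by (9), by (8) at step $k$, and by (8) at step $k+1$, discarding the terms containing $D$. By boundedness and Lemma 1, $R_k$ and $C_k$ are $\mathcal O(\|d^k\|^2)$. Also $x^{k+2}-x^{k+1}=d^{k+1}-\alpha d^k$. Hence (7) gives
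$$
\mathcal L(x^{k+1},y)-\mathcal L(x,y^{k+1})\le V_k(x,y)-V_{k+1}(x,y)+(1+\|y\|)\xi_k,\tag{14}
$$
where
$$V_k(x,y)=\frac{\|\bar x^{k+1}-x\|^2}{2\lambda\tau}+\frac{\|y^k-y\|^2}{2\sigma},$$
$$\xi_k=c\big(\|d^k\|^2+\|d^{k+1}\|^2+\|w^k\|^2+\varepsilon_k+\varepsilon_{k+1}\big).$$
The constant $c$ does not depend on $k$, $x$ or $y$, and $(\xi_k)$ is summable. Summing (14) and using convexity and concavity proves the rate.

Let $(\hat x,\hat y)$ be a cluster point of $(\bar x^k,y^k)$. Since $d^k$, $w^k$ and $C_k$ tend to zero, passing to the limit in the updates gives (6). So $(\hat x,\hat y)$ is a saddle point, and the left side of (14) is nonnegative there. Hence $V_k(\hat x,\hat y)$ converges. A subsequence tends to zero, so its limit is zero. $\square$

**Theorem 1 (Above the critical weight).** In setting (Q) or (T), let $\kappa>\kappa_c$ and let (S1) or (S2) hold. Suppose that
$$
2\tau\sigma(p+2+2\kappa)^2M^2\le\gamma,\qquad\text{where}\quad p=\max\Big\{2,\Big\lceil\frac1{\kappa-\kappa_c}\Big\rceil\Big\}.
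$$
Then, from every initial point, Algorithm 1 converges to a saddle point and has the $\mathcal O(1/N)$ ergodic rate of Lemma 6.

*Proof.* Under either stepsize condition we have $p\ge p_0$, and the last term of (11) is nonpositive. Young's inequality gives
$$
K\mathcal A\mathcal B\le\sigma K^2\mathcal A^2+\frac{\mathcal B^2}{4\sigma}\le\frac\gamma{2\tau}\mathcal A^2+\frac{\mathcal B^2}{4\sigma}.\tag{15}
$$
Therefore $\frac\gamma{2\tau}\mathcal A^2+\frac1{4\sigma}\mathcal B^2\le\mathcal E_0$ for every $N$, and Lemma 6 applies. $\square$

For example, $\kappa=3/2$ works in both settings whenever
$$\tau\big(3L_h+\tfrac34L_*+98\,\sigma M^2\big)<\tfrac3{10}.$$

### 3.4. Convergence at the critical weight

At $\kappa=\kappa_c$, no lag makes the last coefficient in (11) vanish. We first show that every trajectory visits a fixed bounded set, and then choose the lag. Bounding multipliers by means of a Slater point is a classical device; see [13].

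**Theorem 2.** In setting (Q) or (T), let $\kappa=\kappa_c$. Suppose that Assumption 4 and one of (S1), (S2) hold. Then there is $\bar\sigma>0$ such that the conclusions of Theorem 1 hold for all $\sigma\in(0,\bar\sigma]$ and all initial points.

*Proof.* Let $\Delta=\operatorname{diam}X$ and $\sigma\le1$. Define
$$
W_k=\frac{\|\bar x^k-\tilde x\|^2}{2\lambda\tau}+\frac{\|\eta^k\|^2}{2\sigma}-\Psi_k(\tilde x).
$$
This sequence is bounded below, because $\Psi_k(\tilde x)\le\frac12M\Delta\|y^k\|$.

Apply (10) at $(\tilde x,y^*)$, together with (7) and Lemma 3. The terms of first order in $w^k$ sum to at most
$$
(2+2\kappa)M\Delta\|w^k\|\le\frac{\|w^k\|^2}{2\sigma}+2(1+\kappa)^2M^2\Delta^2 .
$$
Furthermore, $\langle y^*,C_k\rangle+\varepsilon_k\le\frac12(\kappa L_*+L_h)\Delta^2$ and $\mathcal L(x^{k+1},y^*)\ge\mathcal L(x^*,y^*)$. Hence
$$W_{k+1}\le W_k+\mathcal L(\tilde x,y^{k+1})+c,$$
where $c$ depends on neither $\sigma$ nor the initial point. Some iterate must therefore satisfy $\mathcal L(\tilde x,y^k)\ge-c-1$. By Assumption 4, this iterate has $\|\eta^k\|\le s_0$, with $s_0$ again independent of $\sigma$ and the initial point.

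Relabel this iterate as iterate $0$. Then $r^2\le2\Delta^2$, so
$$4\sigma\mathcal E_0\le b^2:=\frac{16\Delta^2}{\lambda^2\tau}+4s_0^2 .$$
Let $\ell$ be a Lipschitz constant of $J_g$ on $X$. Choose an integer $p\ge p_0$, and then $\bar\sigma\in(0,1]$, such that
$$
\frac{\ell(\|y^*\|+b)}{2p}\le\frac\gamma{4\tau},\qquad2\tau\bar\sigma K^2\le\gamma .
$$
These choices do not depend on the trajectory.

Let $\sigma\le\bar\sigma$, and suppose that $\|\eta^k\|\le b$ for all $k<N$. This is true for $N=1$. The last term of (11) is then at most $\frac\gamma{4\tau}\mathcal A^2$, so (15) gives
$$\frac\gamma{4\tau}\mathcal A^2+\frac1{4\sigma}\mathcal B^2\le\mathcal E_0 .$$
In particular, $\|\eta^N\|\le\mathcal B\le b$. By induction the last display holds for all $N$, and Lemma 6 applies to the original trajectory. $\square$

## 4. Sharpness of the thresholds

When the multiplier is large, the primal update becomes a Frank–Wolfe step of constant length $\lambda$. The next lemma turns a cycle of such steps into a divergent trajectory.

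**Lemma 7.** Let $X$ be a polytope, $f=\iota_X$, $m=1$ and $H^*=\iota_{\mathbb R_+}$. Suppose that a periodic sequence of points $z_k\in X$ and vertices $\pi_k$ satisfies the following for all $k$:

1. $z_{k+1}=\alpha z_k+\lambda\pi_{k+1}$.
2. The vertex $\pi_{k+1}$ is the unique minimizer of $\langle\nabla g(z_k),\cdot\rangle$ on $X$.
3. The value $v^{k+1}$ computed from $\bar x^k=z_k$ and $x^{k+1}=\pi_{k+1}$ is positive.

Then, for all $\tau,\sigma>0$, every start with $x^0=\bar x^0\in X$ close enough to $z_0$ and $y^0$ large enough gives $x^k=\pi_k$ for all $k\ge1$, and $y^k\to\infty$.

*Proof.* By continuity and periodicity, there are $\delta,\nu>0$ with the following property. If $\|\bar x^k-z_k\|<\delta$, then $\langle\nabla g(\bar x^k),\pi-\pi_{k+1}\rangle\ge\nu$ for every vertex $\pi\ne\pi_{k+1}$, and $x^{k+1}=\pi_{k+1}$ implies $v^{k+1}\ge\nu$.

Let $\Delta=\operatorname{diam}X$. Suppose that $\|\bar x^k-z_k\|<\delta$ and $\nu y^k\ge\Delta(\Delta/\tau+\max_X\|\nabla h\|)$. Then every vertex $\pi$ satisfies
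$$
\big\langle\tau^{-1}(\pi_{k+1}-\bar x^k)+\nabla h(x^k)+y^k\nabla g(\bar x^k),\ \pi-\pi_{k+1}\big\rangle\ge0 .
$$
Thus the projection in Step 1 returns $x^{k+1}=\pi_{k+1}$. Consequently $\bar x^{k+1}-z_{k+1}=\alpha(\bar x^k-z_k)$ and $y^{k+1}\ge y^k+\sigma\nu$. Induction completes the proof. $\square$

**Theorem 3 (Divergence at all stepsizes).** In each of the following cases, there are a polytope $X$ and a real-analytic convex function $g$, negative at some point of $X$, to which Lemma 7 applies with any $h$:

1. either rule with $\kappa<\kappa_*$, where $n=2$ and $g$ is quadratic;
2. the tangent rule with $\kappa<1$, where $n=2$;
3. the three-point rule with any $\kappa\in\mathbb R$.

These problems satisfy Assumptions 1–4.

*Proof.* The last statement follows from compactness and Slater's condition.

For the first two cases, let
$$X=\{x\in\mathbb R^2:|x_1|\le x_2\le1\},\qquad a=\frac\lambda{1+\alpha},$$
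$$z_k=((-1)^ka,1),\qquad\pi_k=((-1)^k,1).$$
Condition 1 of Lemma 7 holds because $\alpha a-\lambda=-a$. Take
$$g(x)=\phi(x_1)+(\phi'(a)-\epsilon)x_2-\epsilon,$$
where $\phi$ is even and convex, $\phi(0)=0$, and $0<\epsilon<\phi'(a)$. Then $g(0)=-\epsilon<0$. At the vertices $(-1,1)$, $(0,0)$ and $(1,1)$, the function $\langle\nabla g(z_0),\cdot\rangle$ takes the values $-\epsilon$, $0$ and $2\phi'(a)-\epsilon$. Condition 2 follows by symmetry, and it remains to check condition 3.

*Case 1.* Let $\phi(t)=t^2/2$. Since $a/(1+a)=\lambda/2$, we have $\kappa_*(1+a)^2=1+2a$. Therefore
$$
v^{k+1}=\frac12+a-2\epsilon-\frac\kappa2(1+a)^2=\frac{(1+a)^2}2(\kappa_*-\kappa)-2\epsilon,
$$
which is positive for small $\epsilon$.

*Case 2.* Let $\phi(t)=\sqrt{t^2+\epsilon^2}-\epsilon$. As $\epsilon\to0$, we have $g(\pi_{k+1})\to2$ and
$$R_k=\phi(1)-\phi(a)+(1+a)\phi'(a)\to2 .$$
Hence $v^{k+1}\to2(1-\kappa)>0$.

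*Case 3.* This construction is in the spirit of Nesterov's example [14] of the failure of Frank–Wolfe steps on a maximum of coordinates. Let $X$ be the unit simplex of $\mathbb R^n$, $n\ge2$, and let $\pi_k$ be the coordinate vectors, indexed modulo $n$. Put
$$
z_k=\sum_{i=0}^{n-1}\frac{\lambda\alpha^i}{1-\alpha^n}\,\pi_{k-i},\qquad g(x)=\frac1{2n}+\epsilon\log\sum_{i=1}^ne^{-x_i/\epsilon}.
$$
Condition 1 follows by substitution. The unique smallest coordinate of $z_k$ has index $k+1$ and value $\mu=\lambda\alpha^{n-1}/(1-\alpha^n)$. The partial derivative of $g$ is most negative at that coordinate, so condition 2 holds.

As $\epsilon\to0$, we have $g(x)\to\frac1{2n}-\min_ix_i$, which is negative at the barycenter. By symmetry $g(z_{k+1})=g(z_k)$, so
$$
\Gamma_k=\frac{g(\pi_{k+1})-g(z_k)}\alpha\to\frac\mu\alpha,\qquad v^{k+1}\to\frac1{2n}-\frac{\kappa\lambda\alpha^{n-2}}{1-\alpha^n}.
$$
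Choose $n$ so large that the last limit is positive, and then choose $\epsilon$ small. $\square$

Call a weight *globally stable* for a class of problems if each problem in the class admits $\tau,\sigma>0$ for which Algorithm 1 converges to a saddle point from every initial point. Theorems 1–3 give the answer to our question.

**Corollary 1.** Consider the problems satisfying Assumptions 1, 2 and 4.

1. For those with quadratic $g$, a weight is globally stable if and only if $\kappa\ge1-(1-\alpha)^2/4$.
2. For the whole class and the tangent rule, a weight is globally stable if and only if $\kappa\ge1$.
3. For the whole class and the three-point rule, no weight is globally stable.

In particular, the weight $\alpha(1-\alpha)$ of PDAce is not globally stable for planar QCQPs.

The restriction $\lambda\tau L_*<2$ in (S2) is also exact.

**Theorem 4.** Let $n=m=1$, $f=\iota_{[-1,1]}$, $h=0$, $g(x)=L_*x^2/2$ and $H^*=\iota_{\{1\}}$. If $\lambda\tau L_*\ge2$, then Algorithm 1 has a nonconvergent trajectory for every $\kappa$ and $\sigma$.

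*Proof.* Let $a=\lambda/(1+\alpha)$. The hypothesis is equivalent to $(\tau L_*-1)a\ge1$. The multiplier is always $1$, so $\bar x^k=\pm a$ implies $x^{k+1}=\mp1$ and $\bar x^{k+1}=\mp a$. $\square$

## 5. Conclusion and discussion

The extrapolation in PDAce subtracts a multiple of a Jensen gap from the value of the coupling mapping. For quadratic couplings, the multiple $1-(1-\alpha)^2/4$ separates divergence at all stepsizes on some problem from convergence at constant stepsizes from all initial points. For general convex couplings, the three sampled values can miss curvature near the linearization point. Replacing the Jensen gap by the Taylor remainder restores a finite threshold, at the cost of one Jacobian-vector product per iteration.

The results have several limitations. The stepsizes require upper bounds on $M$ and $L_*$. The constants in (S1) and in the condition on $\sigma$ are not optimized, and the bound on $\tau\sigma M^2$ in Theorem 1 shrinks like $(\kappa-\kappa_c)^2$ near the threshold. The optimal range of $\tau$ is therefore obtained with a small dual stepsize, and we make no claim about practical speed. We do not know whether this shrinkage is necessary, or whether Slater's condition can be dropped at $\kappa=\kappa_c$.

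## Appendix A. Proof of (13) under (S2)

Put
$$B=I-\tfrac{\lambda\tau}2A\succeq\rho I,\qquad S_A^2=\sum\|d^k\|_A^2,\qquad Z^2=\sum\|u^{k+1}\|_A^2 .$$
Let $T_A$ and $T_B$ denote $T$ computed with the forms $\langle\cdot,A\cdot\rangle$ and $\langle\cdot,B\cdot\rangle$, so that $T=T_B+\frac{\lambda\tau}2T_A$. Lemma 4 gives
$$T_B\le\tfrac1{2\lambda}\|e^0\|_B^2-\tfrac{3\rho}{10}\big(S^2+\|e^N\|^2\big).$$
The lagged term in $T_A$ is at most $2S_AZ/p$. Hence (7) gives
$$T_A\le\tfrac1{2\lambda}\|e^0\|_A^2-\tfrac{1+\alpha}2S_A^2+\tfrac1p(S_A^2+Z^2).$$

The point $x^*$ minimizes $f+\Phi(\cdot,y^*)$, and $\Phi(\cdot,y^*)$ is quadratic with Hessian $A$. Thus $\sum P_{k+1}\ge Z^2/2$. Also $\sum\langle y^*,C_k\rangle=\kappa S_A^2/2$, and $L_h=0$. Therefore
$$
\begin{aligned}
\Theta\le{}&\frac{\|e^0\|^2}{2\lambda\tau}-\frac{3\rho}{10\tau}\big(S^2+\|e^N\|^2\big)+\frac12\Big(\kappa-\frac{\lambda(1+\alpha)}2+\frac\lambda p\Big)S_A^2\\
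&-\frac12\Big(1-\frac\lambda p\Big)Z^2+\frac14\|e^N\|_A^2 .
\end{aligned}\tag{16}
$$

From $e^{k+1}=\alpha e^k+\lambda u^{k+1}$ we obtain
$$\|u^{k+1}\|_A^2=\tfrac1\lambda\big(\|e^{k+1}\|_A^2-\alpha\|e^k\|_A^2\big)+\alpha\|d^k\|_A^2 .$$
Moreover, $e^{k+1}-e^k=\lambda d^k$ implies $\lambda^2S_A^2\le4\sum_{k=0}^N\|e^k\|_A^2$. Consequently
$$
\begin{aligned}
Z^2&=\sum_{k=0}^N\|e^k\|_A^2+\alpha S_A^2+\frac\alpha\lambda\|e^N\|_A^2-\frac1\lambda\|e^0\|_A^2\\
&\ge\frac{(1+\alpha)^2}4S_A^2+\|e^N\|_A^2-\frac1\lambda\|e^0\|_A^2 .
\end{aligned}
$$
Insert this bound into (16). Since $\frac12\le1-\frac\lambda p\le1$ and
$$\frac{\lambda(1+\alpha)}2+\frac{(1+\alpha)^2}4=\kappa_*,$$
we get
$$
\Theta\le\frac{\|e^0\|^2}{2\lambda\tau}+\frac{\|e^0\|_A^2}{2\lambda}-\frac{3\rho}{10\tau}\big(S^2+\|e^N\|^2\big)+\frac12\Big(\kappa-\kappa_*+\frac{2\lambda}p\Big)S_A^2 .
$$
By (S2), $p\ge p_0$ and $2\lambda<1$, the last parenthesis is at most $\lambda\rho/10$. Since $A\preceq\frac2{\lambda\tau}I$, it follows that
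$$
\Theta\le\Big(\frac1{2\lambda}+\frac1{\lambda^2}\Big)\frac{r^2}\tau-\frac\rho{5\tau}(\mathcal A^2-r^2)\le\frac{2r^2}{\lambda^2\tau}-\frac\gamma\tau\mathcal A^2 .\qquad\square
$$

## References

1. J. Li, Z. Liu, X. Chang, A new primal-dual algorithm with convex combination and extrapolation for convex-concave saddle point problems with nonlinear coupling term, arXiv:2606.14220.
2. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.* 184 (2020).
3. X. Chang, J. Yang, A golden ratio primal-dual algorithm for structured convex optimization, *J. Sci. Comput.* 87 (2021).
4. Y. Zhu, D. Liu, Q. Tran-Dinh, A new primal-dual algorithm for a class of nonlinear compositional convex optimization problems, arXiv:2006.09263.
5. E. Y. Hamedani, N. S. Aybat, A primal-dual algorithm with line search for general convex-concave saddle point problems, *SIAM J. Optim.* 31 (2021).
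6. X. Chang, J. Yang, H. Zhang, A convex combination based primal-dual algorithm with linesearch for general convex-concave saddle point problems, arXiv:2401.08211.
7. Z. Liu, S. Liu, J. Li, T. Wang, A new primal-dual algorithm with two convex combinations and line search for general convex-concave saddle-point problems, arXiv:2608.28993.
8. X. Chang, J. Deng, J. Yang, A line-search-free adaptive primal-dual algorithm via time-decoupled multiplier updates for structured nonbilinear saddle-point problems, arXiv:2612.06654.
9. H. Yu, M. J. Neely, A primal-dual parallel method with $O(1/\epsilon)$ convergence for constrained composite convex programs, arXiv:1708.00322.
10. D. Boob, Q. Deng, G. Lan, Stochastic first-order methods for convex and nonconvex functional constrained optimization, arXiv:1908.02734.
11. D. Boob, M. Khalafi, Optimal primal-dual algorithm with last iterate convergence guarantees for stochastic convex optimization problems, arXiv:2410.18513.
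12. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
13. A. Nedić, A. Ozdaglar, Approximate primal solutions and rate analysis for dual subgradient methods, *SIAM J. Optim.* 19 (2009).
14. Yu. Nesterov, Complexity bounds for primal-dual methods minimizing the model of objective function, *Math. Program.* 171 (2018).
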